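\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\topo}{\mathcal{T}}
\newcommand{\ann}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\f}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cl}{Cl}
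\DeclareMathOperator{\core}{core}

\title{\bfseries The Price of a Budget:\\ Tight Complexity Bounds for the Laws of Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic logics over semiring-annotated topological spaces (seats) describe which evidence an agent can afford. Majer, Manoorkar, Poiger and Sedl\'ar axiomatised five such logics and left their decidability and complexity open. We determine the complexity of all five when budgets are written as semiring terms in variables, as they are in the axioms. The schemata valid in all seats form a NEXPTIME-complete set, which yields an unconditional lower bound on the length of proofs. For the four logics of strong bounded seats, the problem is PSPACE- or EXPTIME-complete. When the input also contains equations between resources, these four become 2EXPTIME-complete over commutative semirings, and the remaining cases become undecidable. Two examples show what can fail over a fixed semiring. The schemata valid in all seats over $\N$ are not recursively axiomatisable, and there is a non-commutative semiring with polynomial-time operations and ideal membership over which all five logics are undecidable.
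\end{abstract}

\section{Introduction}

An agent who pays for evidence must reason about what the evidence shows and about whether her budget covers it. Majer, Manoorkar, Poiger and Sedl\'ar \cite{MMPS} model both with \emph{semiring-annotated topological spaces}, or \emph{seats}. As in Topological Evidence Logic \cite{BBOS}, pieces of evidence are open sets. Each of them carries an ideal of a semiring $K$, consisting of the resources that suffice to obtain it. The formula $\F_a\f$ says that the resource $a$ buys evidence for $\f$.

The main results of \cite{MMPS} are completeness theorems for five logics: the \emph{minimal logic} of all seats, and four logics of strong bounded seats, which we call the \emph{strong logics}. The first problem left open there is to find their decidability and complexity, and so to learn whether resources make reasoning harder. The point of comparison is the underlying logic $\mathbf{S4}$, which is PSPACE-complete \cite{Ladner}.

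The answer depends on how budgets are written. The axioms of \cite{MMPS} write them as terms in variables, as in $\F_a p\land\F_b q\to\F_{ab}(p\land q)$. We call such a schema a \emph{law} if all its instances, over all semirings, are valid. One may also restrict attention to commutative semirings, or to resources satisfying finitely many equations given in the input. Our main contribution is the classification in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ccc}
 & No equations, & Equations, & Equations,\\
Logic & commutative or arbitrary & commutative & arbitrary\\ \hline
$\mathbf{S4}_K$ (minimal) & NEXPTIME & $\Sigma^0_1$ & $\Sigma^0_1$\\
$\mathbf{S4sb}_K$, $\mathbf{S4sub}_K$, $\mathbf{S4sub}_{K\forall}$ & PSPACE & 2EXPTIME & $\Sigma^0_1$\\
$\mathbf{S4sb}_{K\forall}$ & EXPTIME & 2EXPTIME & $\Sigma^0_1$
\end{tabular}
\caption{Recognising laws is complete for the class shown (Theorems~\ref{thm:nexp}, \ref{thm:strong}, \ref{thm:2exp} and \ref{thm:undec}).}\label{tab}
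\end{table}

The first entry limits any improvement of the axiomatisation. In every sound and complete proof system for the laws of the minimal logic, with proofs checkable in polynomial time, infinitely many laws $\f$ need proofs of length at least $2^{|\f|^\varepsilon}$, for a fixed $\varepsilon>0$. No complexity assumption is needed. The cause is the possibility that choice between resources is not idempotent: over idempotent semirings the same problem is in PSPACE.

We then turn to fixed semirings. For the numerical and finite semirings of \cite[Examples~2.1--2.3]{MMPS}, four of the logics are PSPACE-complete and the fifth is EXPTIME-complete. Two examples show that not all simple semirings behave as well. Over $\langle\N,+,\cdot\rangle$, the schemata valid in all seats are not recursively enumerable. Over a certain non-commutative idempotent semiring, all five logics are undecidable, although the operations and ideal membership are computable in polynomial time.

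Section~\ref{sec:mot} gives two motivating examples, and Section~\ref{sec:seats} fixes the definitions. Section~\ref{sec:quasi} reduces all five logics to one algebraic test, from which our upper bounds follow. Sections~\ref{sec:free} and~\ref{sec:eq} establish Table~\ref{tab}, and Section~\ref{sec:fixed} treats fixed semirings. Related work and open questions follow in Sections~\ref{sec:rel} and~\ref{sec:con}. Three proofs are postponed to Appendix~\ref{app}.

\section{Motivation}\label{sec:mot}

We write $a+b$ for the choice `$a$ or $b$', denoted $a\oplus b$ in \cite{MMPS}, and $ab$ for the combination of $a$ and $b$.

\begin{example}[Laws as tilings]
The schema $\F_{1+a}\,p\to\F_{1+a+a^2+a^3}\,p$ is valid in all seats, because $1+a+a^2+a^3=(1+a)+a^2(1+a)$. The schema $\F_{1+a}\,p\to\F_{1+a+a^2}\,p$ is not: take $a=1$ in $\N$, and let exactly the even numbers buy evidence for $p$. In geometric terms, dominoes tile an interval of length four but not one of length three. Over idempotent semirings the dominoes may overlap, and the second schema becomes valid. Our NEXPTIME lower bound develops this observation.
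\end{example}

\begin{example}[Exchanging resources]
Suppose that a voucher $v$ is at least as strong as two units of time $t$. This is expressed by the equation $v+tt=tt$. Under this equation, $\F_{tt}\,p\to\F_v\,p$ holds in all strong seats. A finite list of such equations specifies a system of resources without naming a semiring, and one would like to know its epistemic consequences.
\end{example}

\section{Seats and their laws}\label{sec:seats}

In this section, we recall the semantics of \cite{MMPS}, define laws, and relate them to ideals. Completeness for a complexity class refers to polynomial-time many-one reductions. For $\Sigma^0_1$ and $\Pi^0_1$ it refers to computable ones.

\subsection{Seats}

Semirings have a unit $1$ and an annihilating zero $0$. They are \emph{idempotent} if $1+1=1$. An \emph{ideal} is a possibly empty subset closed under sums and under multiplication on either side by arbitrary elements. An ideal $I$ is \emph{strong} if $a+b\in I$ implies $a,b\in I$. We write $(G)$ for the ideal generated by $G$. The least non-empty strong ideal containing $G$ is
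\[ [G]=\{c\mid c+d\in(G\cup\{0\})\text{ for some }d\}. \]

\begin{definition}[Seats, {\cite[Definitions 3.1 and 3.5]{MMPS}}]
An \emph{annotation} on a topological space $\langle X,\topo\rangle$ is a monotone map $\ann$ from $\topo$ to the ideals of $K$ such that $0\in\ann(X)$ and
\begin{equation}\label{eq:comb}
a\in\ann(U)\ \text{ and }\ b\in\ann(V)\ \Longrightarrow\ ab\in\ann(U\cap V).
\end{equation}
It is \emph{strong bounded} if its values are non-empty strong ideals and $\ann(X)=K$. A \emph{$K$-seat} is a space with an annotation $\ann_x$ for each $x\in X$. The seat is \emph{strong bounded} if every $\ann_x$ is, and \emph{uniform} if $\ann_x$ does not depend on $x$.
\end{definition}

Formulas are built from propositional variables using $\neg$, $\land$, $\Box$, the operators $\F_a$ for $a\in K$, and possibly the global modality $\A$. A model is a seat with a valuation. We put $\sem{\Box\f}=\Int\sem\f$ and
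\[ x\models\F_a\f\iff a\in\ann_x(\Int\sem\f),\qquad x\models\A\f\iff\sem\f=X. \]
By monotonicity, the clause for $\F_a$ is equivalent to the one in \cite{MMPS}.

The logics $\mathbf{S4}_K$, $\mathbf{S4sb}_K$ and $\mathbf{S4sub}_K$ consist of the $\A$-free formulas valid in all $K$-seats, in the strong bounded ones, and in the strong uniform bounded ones, respectively. Allowing $\A$ in the last two gives $\mathbf{S4sb}_{K\forall}$ and $\mathbf{S4sub}_{K\forall}$. We write $\mathbf{L}_K$ for any of the five. Our proofs use only these semantic definitions.

For finite $G$, let
\[ \theta(G,c)\ =\ \Big(\bigwedge_{g\in G}\F_g\bot\Big)\to\F_c\bot. \]

\begin{lemma}\label{lem:theta}
The formula $\theta(G,c)$ belongs to the minimal logic iff $c\in(G)$. It belongs to any given strong logic iff $c\in[G]$.
\end{lemma}
\begin{proof}
We have $x\models\F_a\bot$ iff $a\in\ann_x(\varnothing)$, which gives the `if' directions. For the converses, take a one-point space with $\ann(X)=K$, and with $\ann(\varnothing)$ equal to $(G)$ or $[G]$.
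\end{proof}

\subsection{Laws}

\emph{Terms} are built from resource variables, $0$ and $1$ by sums and products. They are written out in full, without exponents or sharing. A \emph{schema} is a formula whose indices are terms.

\begin{definition}[Laws]
Let $E$ be a finite set of equations between terms. A schema $\f$ is an \emph{$\mathbf L$-law under $E$} if, for every semiring $K$ and every assignment of its elements to the variables that satisfies $E$, the resulting instance of $\f$ is in $\mathbf L_K$. It is a \emph{commutative $\mathbf L$-law under $E$} if this holds for all commutative $K$. We omit $E$ when it is empty. Laws of the minimal logic are called \emph{minimal laws}.
\end{definition}

Let $Y$ contain the variables of $\f$ and $E$. We write $\Pol$ for the polynomial semiring $\N[Y]$ when discussing commutative laws, and for the semiring $\N\langle Y\rangle$ of non-commutative polynomials otherwise.

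\begin{lemma}\label{lem:free}
A schema is a (commutative) $\mathbf L$-law under $E$ iff it belongs to $\mathbf L_{\Pol/E}$.
\end{lemma}
\begin{proof}
The `only if' direction is immediate. An assignment satisfying $E$ induces a homomorphism $h\colon\Pol/E\to K$. Given a countermodel over $K$, replace each $\ann_x(U)$ by $h^{-1}(\ann_x(U))$. This gives a seat of the same kind, and $\F_a$ in the new model means what $\F_{h(a)}$ meant in the old one.
\end{proof}

\subsection{Polynomials}

A \emph{monomial} is a possibly empty product of variables. The set of monomials occurring in $f\in\Pol$ is $\supp f$. A term of length $n$ has degree at most $n$, and its coefficients sum to at most $2^n$. Whether a monomial occurs in a term can be tested in NP, by choosing a summand in every sum.

The congruence generated by $E$ is the equivalence relation generated by the \emph{elementary steps}
\[ f+u\ell v\ \longleftrightarrow\ f+urv, \]
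where $f\in\Pol$, the equation $\ell=r$ is in $E$, and $u,v$ are monomials. For $G\subseteq\Pol$, let $\Cl(G)$ be the least set $M$ of monomials that includes $\supp g$ for all $g\in G$, is closed under multiplication by monomials, and satisfies
\begin{equation}\label{eq:cl}
\supp(u\ell v)\subseteq M\iff\supp(urv)\subseteq M
\end{equation}
for all such $\ell,r,u,v$.

\begin{lemma}\label{lem:cl}
We have $c\in[G]$ in $\Pol/E$ iff $\supp c\subseteq\Cl(G)$.
\end{lemma}
\begin{proof}
The set $\{f\mid\supp f\subseteq\Cl(G)\}$ is a non-empty strong ideal of $\Pol$ containing $G$. By \eqref{eq:cl}, it is a union of congruence classes. It is therefore the preimage of a strong ideal of $\Pol/E$, which proves `only if'. Conversely, a polynomial is mapped into $[G]$ iff all its monomials are. So the monomials mapped into $[G]$ satisfy the conditions defining $\Cl(G)$.
\end{proof}

We abbreviate $w+r=r$ by $w\le r$. For a monomial $w$, condition \eqref{eq:cl} then says that $\supp(urv)\subseteq M$ implies $uwv\in M$.

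\section{Quasi-models and budget tests}\label{sec:quasi}

In this section, we separate the modal part of the validity problem from the algebraic part. Fix one of the five logics. If it is strong, `annotation' means `strong bounded annotation'.

Let $a_1,\dots,a_m\in K$. For non-empty $S\subseteq\{1,\dots,m\}$, let $\Pi_S$ be the set of all products
\begin{equation}\label{eq:prod}
k_0\,a_{i_1}k_1\cdots a_{i_r}k_r,
\end{equation}
where $k_0,\dots,k_r\in K$ and $i_1,\dots,i_r$ lists $S$ without repetition, in any order. For a family $\W$ of subsets of $\{1,\dots,m\}$, define $J(\W)$ as follows:
\begin{align*}
\Pi_\varnothing&=\{0\}, & J(\W)&=\big(\textstyle\bigcup_{S\in\W}\Pi_S\big) &&\text{for the minimal logic;}\\
\Pi_\varnothing&=K, & J(\W)&=\big[\textstyle\bigcup_{S\in\W}\Pi_S\big] &&\text{for the strong logics.}
\end{align*}

\begin{definition}
A \emph{budget test} asks, given $c,a_1,\dots,a_m$ and $\W$, whether $c\in J(\W)$. Its \emph{size} is the total length of $c,a_1,\dots,a_m$.
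\end{definition}

\begin{lemma}\label{lem:least}
Let $P\subseteq\{1,\dots,m\}$ and let $U_i$ be open for $i\in P$. Put $U_S=\bigcap_{i\in S}U_i$, with $U_\varnothing=X$. Then
\[ \ann(U)=J(\{S\subseteq P\mid U_S\subseteq U\}) \]
is the least annotation with $a_i\in\ann(U_i)$ for all $i\in P$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:least}.
\end{proof}

A finite set $\Sigma$ of formulas is \emph{closed} if it is closed under subformulas and contains $\Box\f$ whenever it contains some $\F_a\f$. A formula of length $n$ lies in a closed set with at most $2n$ members. List the members of $\Sigma$ that begin with $\F$ as $\F_{a_1}\f_1,\dots,\F_{a_m}\f_m$.

A \emph{type} is a set $t\subseteq\Sigma$ that respects $\neg$ and $\land$ within $\Sigma$, and contains $\f$ whenever it contains $\Box\f$. A state \emph{realises} the type consisting of the members of $\Sigma$ true at it. Let $B(t)$ be the set of formulas in $t$ that begin with $\Box$, and let $P(t)=\{i\mid\F_{a_i}\f_i\in t\}$. For a set $T$ of types, put
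\[ \W_T(t,j)=\big\{S\subseteq P(t)\ \big|\ \text{every $s\in T$ with $\{\Box\f_i\mid i\in S\}\subseteq s$ contains $\Box\f_j$}\big\}. \]

\begin{definition}
A non-empty set $T$ of types is a \emph{quasi-model} if, for every $t\in T$:
\begin{itemize}
\item[(Q1)] if $\Box\f\in\Sigma\setminus t$, then some $s\in T$ has $B(t)\subseteq B(s)$ and $\f\notin s$;
\item[(Q2)] if $j\notin P(t)$, then $a_j\notin J(\W_T(t,j))$;
\item[(Q3)] if $\A\f\in\Sigma$, then $\A\f\in t$ iff every $s\in T$ contains $\f$;
\item[(Q4)] if the logic is uniform, then $P(s)=P(t)$ for all $s\in T$.
\end{itemize}
\end{definition}

Enlarging $T$ can only shrink $\W_T(t,j)$. Hence (Q1) and (Q2) are \emph{monotone}: if they hold for $t$ relative to $T$, they hold for $t$ relative to every larger set.

\begin{lemma}\label{lem:quasi}
A type is realised in a model of the logic iff it belongs to a quasi-model.
\end{lemma}
\begin{proof}
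Let $T$ be the set of types realised in a model, and let $x$ realise $t$. Conditions (Q3) and (Q4) are clear. The intersection of the truth sets of the formulas in $B(t)$ is an open neighbourhood of $x$. If $\Box\f\notin t$, it contains a state refuting $\f$, which gives (Q1). For (Q2), put $U_i=\sem{\Box\f_i}$. Then $i\in P(t)$ iff $a_i\in\ann_x(U_i)$, and
\begin{equation}\label{eq:W}
\W_T(t,j)=\{S\subseteq P(t)\mid U_S\subseteq U_j\}.
\end{equation}
Lemma~\ref{lem:least} gives $J(\W_T(t,j))\subseteq\ann_x(U_j)$, and (Q2) follows.

Conversely, let $T$ be a quasi-model. Take $T$ as the set of states. The open sets are the up-sets of the preorder $B(t)\subseteq B(s)$, and $p$ is true at $t$ iff $p\in t$. The sets $U_i=\{s\in T\mid\Box\f_i\in s\}$ are open and satisfy \eqref{eq:W}. Let $\ann_t$ be the annotation of Lemma~\ref{lem:least} for $P=P(t)$. By (Q4), the seat is uniform when required.

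We show by induction that $\f\in\Sigma$ is true at $t$ iff $\f\in t$. The Boolean cases are immediate, and the cases of $\Box$ and $\A$ follow from (Q1) and (Q3). For $\F_{a_j}\f_j$, the induction hypothesis and (Q1) give $\Int\sem{\f_j}=U_j$. We have $a_j\in\ann_t(U_j)$ if $j\in P(t)$, and $a_j\notin\ann_t(U_j)$ otherwise, by (Q2).
\end{proof}

In particular, every refutable formula of length $n$ has a countermodel with at most $4^n$ states. The algorithms below consult $K$ only through budget tests, so $K$ may depend on the input.

\begin{proposition}[Transfer]\label{prop:transfer}
For each of the five logics, validity of a formula of length $n$ can be decided in time $2^{O(n)}$ with an oracle for budget tests of size $O(n)$. Moreover:
\begin{enumerate}
\item If the positive tests are recursively enumerable, so are the valid formulas.
\item If positive tests of size $n$ can be verified in nondeterministic time $2^{n^{O(1)}}$, validity is in NEXPTIME.
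\item If tests can be decided in space polynomial in their size, given an oracle for membership in $\W$, then validity is in EXPTIME for $\mathbf{S4sb}_{K\forall}$ and in PSPACE for the other four logics.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Sigma$ be the least closed set containing the input $\chi$. Call a member of $\Sigma$ \emph{global} if it begins with $\A$, or if it begins with $\F$ and the logic is uniform. For a set $\Theta$ of global formulas, let $Z_\Theta$ consist of the types whose global formulas are exactly $\Theta$ and which contain $\f$ whenever $\A\f\in\Theta$. Every quasi-model is included in some $Z_\Theta$.

Starting from $Z_\Theta$, repeatedly delete a type that violates (Q1) or (Q2) relative to the current set. By monotonicity, the result is the greatest subset $T_\Theta\subseteq Z_\Theta$ satisfying (Q1) and (Q2). By Lemma~\ref{lem:quasi}, $\chi$ is refutable iff, for some $\Theta$,
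\begin{equation}\label{eq:wit}
\text{each formula in $\{\chi\}\cup\{\f\mid\A\f\in\Sigma\setminus\Theta\}$ is omitted by some type in $T_\Theta$.}
\end{equation}
This proves the first claim and the EXPTIME bound.

To certify validity, give for each $\Theta$ a sequence of deletions after which one of the formulas in \eqref{eq:wit} belongs to all remaining types. Each deletion is justified by a failure of (Q1) or by a \emph{positive} budget test. This proves items 1 and 2. The PSPACE bounds are proved in Appendix~\ref{app:pspace}.
\end{proof}

We also record the lower bounds inherited from ordinary modal logic.

\begin{lemma}\label{lem:base}
Each $\mathbf L_K$ is PSPACE-hard. If $K$ is not a ring, $\mathbf{S4sb}_{K\forall}$ is EXPTIME-hard. The same bounds hold for the corresponding sets of laws and of commutative laws.
\end{lemma}
\begin{proof}
Every space carries the annotation with constant value $K$. So each logic is conservative over $\mathbf{S4}$, which is PSPACE-hard \cite{Ladner}.

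It is EXPTIME-hard to decide whether a basic modal formula $\f$ is true throughout every Kripke model throughout which $\gamma$ is true \cite{FL,Hem}. Let $^*$ replace the Kripke box by $\F_1$. We claim that this consequence holds iff $\A\gamma^*\to\f^*$ is valid.

In strong bounded seats, $\F_1$ is monotone and preserves finite conjunctions, including $\top$. Thus the basic formulas whose translations are true throughout a given model contain the axioms of $\mathbf K$ and are closed under modus ponens and necessitation. Completeness of $\mathbf K$ for global consequence gives one direction, over every semiring.

For the other direction, give a Kripke countermodel the discrete topology. Let $\ann_x(U)=K$ if $U$ contains all successors of $x$, and $\ann_x(U)=[\varnothing]$ otherwise. This is a strong bounded seat. If $K$ is not a ring, then $1\notin[\varnothing]$, so $\F_1$ is the Kripke box. For laws, take $K=\N$.
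\end{proof}

\section{Laws without equations}\label{sec:free}

In this section, we establish the first column of Table~\ref{tab}.

\subsection{The minimal logic}

An instance of the \emph{exponential torus problem} consists of a finite set $D$ of tiles, relations $D_{\mathsf h},D_{\mathsf v}\subseteq D^2$, a number $n\ge1$ in unary, and tiles $w_0,\dots,w_{l-1}$ with $l\le n$. A \emph{tiling} is a map $\tau\colon(\mathbb Z/2^n\mathbb Z)^2\to D$ such that $\tau(i,0)=w_i$ for $0\le i<l$ and, for all $i,j$,
\[ (\tau(i,j),\tau(i+1,j))\in D_{\mathsf h},\qquad(\tau(i,j),\tau(i,j+1))\in D_{\mathsf v}. \]
Deciding whether a tiling exists is NEXPTIME-hard \cite[Theorem 6.1.2]{BGG}.

\begin{lemma}[Tiling Lemma]\label{lem:tiling}
From an instance one can compute in polynomial time a term $c$ and a finite set $G$ of terms such that the following are equivalent:
\begin{enumerate}
\item[(i)] a tiling exists;
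\item[(ii)] $c\in(G)$ in $\N\langle Y\rangle$;
\item[(iii)] $c\in(G)$ in $\N[Y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variables are $\mathsf x_{k,b}$ and $\mathsf y_{k,b}$ for $k<n$ and $b\in\{0,1\}$, the labels $\mathsf z$, $\mathsf h_d$ and $\mathsf v_d$ for $d\in D$, and markers $\mathsf s_i$ for $i<l$. Writing $i_k$ for the binary digit of $i$ with weight $2^k$, put
\[ \xi(i)=\mathsf x_{n-1,i_{n-1}}\cdots\mathsf x_{0,i_0},\qquad\eta(j)=\mathsf y_{0,j_0}\cdots\mathsf y_{n-1,j_{n-1}}. \]
The target is
\[ c=\sum_{i<l}\mathsf s_i+\Big(\sum_i\xi(i)\Big)\Big(\mathsf z+\sum_{d}\mathsf h_d+\sum_d\mathsf v_d\Big)\Big(\sum_j\eta(j)\Big). \]
It is given by a short term, since $\sum_i\xi(i)=(\mathsf x_{n-1,0}+\mathsf x_{n-1,1})\cdots(\mathsf x_{0,0}+\mathsf x_{0,1})$, and similarly for $\eta$. Every monomial of $c$ has coefficient $1$.

\emph{Pieces.} Call $\delta=(d,d',d'')$ \emph{admissible} if $(d,d')\in D_{\mathsf h}$ and $(d,d'')\in D_{\mathsf v}$. Let $\bar{\mathsf h}_d=\sum_{e\ne d}\mathsf h_e$ and $\bar{\mathsf v}_d=\sum_{e\ne d}\mathsf v_e$. For admissible $\delta$, the \emph{piece} at the cell $(i,j)$ is
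\[ \pi(i,j,\delta)=\xi(i)(\mathsf z+\mathsf h_d+\mathsf v_d)\eta(j)+\xi(i+1)\,\bar{\mathsf h}_{d'}\,\eta(j)+\xi(i)\,\bar{\mathsf v}_{d''}\,\eta(j+1). \]

\emph{Generators.} There are exponentially many pieces, but they are multiples of polynomially many terms. A \emph{carry pair} $(\alpha,\alpha')$ is one of
\[ (\mathsf x_{k,0}\mathsf x_{k-1,1}\cdots\mathsf x_{0,1},\ \ \mathsf x_{k,1}\mathsf x_{k-1,0}\cdots\mathsf x_{0,0})\qquad(0\le k<n), \]
or the pair $(\xi(2^n-1),\xi(0))$. For each $i$, there is exactly one carry pair such that all variables of $\alpha$ occur in $\xi(i)$. For this pair, $\xi(i)=u\alpha$ and $\xi(i+1)=u\alpha'$ with the same monomial $u$. Define carry pairs $(\beta,\beta')$ for $\eta$ symmetrically, so that $\eta(j)=\beta u'$ and $\eta(j+1)=\beta'u'$. The set $G$ consists of
\begin{itemize}
\item the \emph{ordinary} generators $\alpha(\mathsf z+\mathsf h_d+\mathsf v_d)\beta+\alpha'\,\bar{\mathsf h}_{d'}\,\beta+\alpha\,\bar{\mathsf v}_{d''}\,\beta'$, for all carry pairs and all admissible $\delta$;
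\item the \emph{initial} generators $\mathsf s_i+\pi(i,0,\delta)$, for $i<l$ and admissible $\delta$ with first entry $w_i$.
\end{itemize}
Every piece has the form $ugu'$ for an ordinary generator $g$.

(i)$\Rightarrow$(ii). Given $\tau$, put $\delta_{ij}=(\tau(i,j),\tau(i+1,j),\tau(i,j+1))$. Then
\[ c=\sum_{i<l}\mathsf s_i+\sum_{i,j}\pi(i,j,\delta_{ij}). \]
Indeed, at the cell $(i,j)$ the piece placed there supplies the labels $\mathsf z$, $\mathsf h_{\tau(i,j)}$ and $\mathsf v_{\tau(i,j)}$. The pieces at $(i-1,j)$ and $(i,j-1)$ supply the other labels. Grouping $\mathsf s_i$ with the piece at $(i,0)$ shows that $c\in(G)$.

(ii)$\Rightarrow$(iii). Apply the canonical homomorphism.

(iii)$\Rightarrow$(i). Write $c$ as a sum of products $\mu g$, with $\mu$ a monomial and $g\in G$, allowing repetitions. Nothing cancels, so $\supp(\mu g)\subseteq\supp c$ for each summand. If $g$ is initial, then $\mu\mathsf s_i$ occurs in $c$, and so $\mu=1$. If $g$ is ordinary, then $\mu\alpha\mathsf z\beta=\xi(i)\mathsf z\eta(j)$ for some $i,j$. In this case $g$ uses the carry pairs of $i$ and $j$, and $\mu=uu'$, so $\mu g$ is a piece at $(i,j)$. Thus every summand is a piece, possibly together with a marker.

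The coefficient of $\xi(i)\mathsf z\eta(j)$ in $c$ is $1$, so exactly one piece is placed at each cell. Let its triple be $(d,d',d'')$, and put $\tau(i,j)=d$. Only pieces at $(i,j)$ and $(i+1,j)$ can contain a monomial $\xi(i+1)\mathsf h_e\eta(j)$. The piece at $(i,j)$ does not contain the one with $e=d'$. Hence the piece at $(i+1,j)$ does, which means that $\tau(i+1,j)=d'$. In the same way, $\tau(i,j+1)=d''$. Finally, $\mathsf s_i$ can only come from an initial generator, so $\tau(i,0)=w_i$.
\end{proof}

\begin{theorem}[Minimal laws]\label{thm:nexp}
The set of minimal laws and the set of commutative minimal laws are NEXPTIME-complete. Hardness holds already for schemata of the form $\theta(G,c)$.
\end{theorem}
\begin{proof}
Hardness follows from Lemmas~\ref{lem:theta}, \ref{lem:free} and~\ref{lem:tiling}. For membership, consider a budget test of size $n$ over $\Pol$. If $c=0$, it is positive iff $\W\ne\varnothing$. Otherwise, by distributivity, it is positive iff $c$ is a sum of non-zero products \eqref{eq:prod} with $S\in\W\setminus\{\varnothing\}$ and with monomials $k_0,\dots,k_r$. Each summand contributes at least $1$ to the sum of the coefficients of $c$, so there are at most $2^n$ summands. Each $k_i$ has degree at most $n$ and uses only variables of $c$. Such a sum can be guessed, expanded and compared with $c$ in time $2^{n^{O(1)}}$. Now apply Proposition~\ref{prop:transfer}(2).
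\end{proof}

By Lemma~\ref{lem:free}, the theorem also gives the complexity of $\mathbf{S4}_K$ for the provenance semiring $K=\N[y_1,y_2,\dots]$ of \cite{GKT}, with budgets written as terms.

\begin{corollary}[Proof length]
There is $\varepsilon>0$ with the following property. In every sound and complete proof system for the minimal laws whose proofs can be checked in polynomial time, infinitely many laws $\f$ have no proof shorter than $2^{|\f|^\varepsilon}$. The same holds for commutative minimal laws.
\end{corollary}
\begin{proof}
By the nondeterministic time hierarchy theorem \cite{SFM}, some language in NEXPTIME is not in $\mathrm{NTIME}(2^n)$. Reduce it to the laws, with outputs of length at most $n^k$ for large $n$, and put $\varepsilon=1/(2k)$. If all but finitely many laws had shorter proofs, guessing a proof would place the language in $\mathrm{NTIME}(2^{O(\sqrt n)})$.
\end{proof}

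\begin{remark}[Idempotent semirings]
Under the single equation $1+1=1$, polynomials are equal iff their supports are. Then $c\in J(\W)$ iff $\W\neq\varnothing$ and each monomial of $c$ occurs in some product of the kind used in the proof of Theorem~\ref{thm:nexp} whose support is included in $\supp c$. This can be checked in polynomial space. So the minimal laws of idempotent semirings, commutative or not, form a PSPACE-complete set.
\end{remark}

\subsection{The strong logics}

\begin{theorem}[Strong laws]\label{thm:strong}
Recognising laws, or commutative laws, is EXPTIME-complete for $\mathbf{S4sb}_{K\forall}$ and PSPACE-complete for the other three strong logics.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cl} with $E=\varnothing$. It shows that $c\in J(\W)$ iff every monomial of $c$ has the form $u_0w_1u_1\cdots w_ru_r$, where $r\geq0$, the indices $i_1,\dots,i_r$ list a member of $\W$, and $w_k\in\supp a_{i_k}$. This can be checked in polynomial space with an oracle for $\W$. Now use Lemma~\ref{lem:free}, Proposition~\ref{prop:transfer}(3) and Lemma~\ref{lem:base}.
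\end{proof}

\section{Laws under equations}\label{sec:eq}

In this section, the input consists of a schema and a finite set $E$ of equations. We begin with the decidable case.

\begin{lemma}\label{lem:rackoff}
For the strong logics, budget tests over $\N[Y]/E$ can be decided in time doubly exponential in the size of the test plus the length of $E$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rackoff}.
\end{proof}

An \emph{alternating vector addition system with states} has a finite set $Q$ of states, a dimension $d$, finitely many unary rules $q\xrightarrow{u}q'$ with $u\in\mathbb Z^d$, and fork rules $q\to q'\wedge q''$. Given $q_f\in Q$, the \emph{winning} configurations form the least subset of $Q\times\N^d$ such that:
\begin{itemize}
\item every $(q_f,x)$ is winning;
\item $(q,x)$ is winning if $q\xrightarrow{u}q'$, $x+u\in\N^d$ and $(q',x+u)$ is winning;
\item $(q,x)$ is winning if $q\to q'\wedge q''$ and both $(q',x)$ and $(q'',x)$ are winning.
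\end{itemize}
Courtois and Schmitz \cite{CS} proved that \emph{state reachability}, the question whether a given $(q_0,0)$ is winning, is 2EXPTIME-complete.

\begin{theorem}[Commutative equations]\label{thm:2exp}
For each strong logic, deciding whether $\f$ is a commutative law under $E$ is 2EXPTIME-complete.
\end{theorem}
\begin{proof}
Membership follows from Lemmas~\ref{lem:free} and~\ref{lem:rackoff} and Proposition~\ref{prop:transfer}.

For hardness, take variables $y_1,\dots,y_d$ and one variable for each state. Write $y^x=y_1^{x_1}\cdots y_d^{x_d}$, and let $u^+,u^-\in\N^d$ be the positive and negative parts of $u$. Let $E$ contain $q\,y^{u^-}\le q'y^{u^+}$ for each unary rule and $q\le q'+q''$ for each fork. The set $\Cl(\{q_f\})$ is generated from the multiples of $q_f$ by the implications \eqref{eq:cl}. These preserve the total degree in the state variables. On monomials $qy^x$, they are exactly the clauses defining winning configurations. By Lemmas~\ref{lem:theta}, \ref{lem:free} and~\ref{lem:cl}, $(q_0,0)$ is winning iff $\theta(\{q_f\},q_0)$ is a commutative law under $E$.

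If the vectors are written in binary, name the powers $y_i^{2^k}$ by new variables, each defined by an equation as the square of the previous one. This keeps $E$ of polynomial length and does not change the presented semiring.
\end{proof}

Both strength and commutativity are needed. The next construction simulates zero tests by forks, an idea from the undecidability proof for linear logic \cite{LMSS}.

\begin{lemma}\label{lem:minsky}
There is a finitely presented commutative idempotent semiring in which the problem `$c\in(\{g\})$' is $\Sigma^0_1$-hard.
\end{lemma}
\begin{proof}
Fix a two-counter machine with halting state $h$ such that the set of configurations from which it halts is $\Sigma^0_1$-complete \cite{Minsky}. Use variables $y_1,y_2$ and \emph{control variables}: the states, $z_1$, $z_2$ and $f$. Let $E$ consist of $1+1=1$ and the following inequalities:
\begin{itemize}
\item $q\le q'y_i$, if $q$ increments counter $i$ and moves to $q'$;
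\item $qy_i\le q'$ and $q\le q''+z_i$, if $q$ decrements counter $i$ and moves to $q'$ when that counter is positive, and moves to $q''$ when it is zero;
\item $z_iy_{3-i}\le z_i$, \ $z_i\le f$, \ $hy_i\le h$ and $h\le f$, for $i=1,2$.
\end{itemize}
Let $C$ be the least set of monomials that contains $f$, and contains $u\ell$ whenever $\ell\le r$ is listed, $u$ is a monomial and $\supp(ur)\subseteq C$. Each member of $C$ has degree one in the control variables, and the only one containing $f$ is $f$ itself. Hence $z_iy_1^{n_1}y_2^{n_2}\in C$ iff $n_i=0$. It follows, by induction on runs and on the definition of $C$, that $w=qy_1^{n_1}y_2^{n_2}$ is in $C$ iff the machine halts from $(q,n_1,n_2)$. We claim that
\[ w\in C\iff 1+f\in(\{1+f+w\})\ \text{ in }\N[Y]/E. \]

The quotient is idempotent, so $\le$ is a partial order compatible with sums and products. If $w\in C$, induction gives $w\le f$, and so $1+f+w=1+f$.

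Conversely, consider the property $1\in\supp g\subseteq C\cup\{1\}$ of polynomials $g$. An elementary step for $1+1=1$ does not change the support. A step for $\ell\le r$ can only add or remove a monomial $u\ell\ne1$, and only when all monomials of $ur$ are present on both sides. None of these is $1$. So if one side has the property, then $u\ell\in C$ and the other side has it too. Now suppose that $k(1+f+w)$ is congruent to $1+f$. Then $k(1+f+w)$ has the property. Thus $1\in\supp k$, so $w$ occurs in $k(1+f+w)$, and $w\in C$.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
For each of the five logics, deciding whether $\f$ is a law under $E$ is $\Sigma^0_1$-complete. For the minimal logic, so is deciding whether $\f$ is a commutative law under $E$. In each case one fixed $E$ suffices.
\end{theorem}
\begin{proof}
Equality in $\Pol/E$ is recursively enumerable, uniformly in $E$, and hence so are the positive budget tests. Proposition~\ref{prop:transfer}(1) gives the upper bounds. For the minimal logic, hardness follows from Lemmas~\ref{lem:theta}, \ref{lem:free} and~\ref{lem:minsky}. Over arbitrary semirings, add equations saying that the variables commute.

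For the strong logics, take a finite string rewriting system and a letter $h$ such that the set $M$ of words rewriting to a word containing $h$ is $\Sigma^0_1$-complete. Such a system is obtained by simulating a universal Turing machine \cite{Post}. Let $E$ contain $\ell\le r$ for each rule $\ell\to r$. Then $\Cl(\{h\})=M$, so $\theta(\{h\},w)$ is a law under $E$ iff $w\in M$.
\end{proof}

Over the semiring of Lemma~\ref{lem:minsky}, the minimal logic is therefore undecidable, while all four strong logics are decidable.

\section{Fixed semirings}\label{sec:fixed}

In this section, $K$ is fixed. We first deal with the semirings used for streams, access control and graph exploration in \cite[Examples 2.1--2.3]{MMPS}.

\begin{corollary}
Let $K$ be $\langle\N^\infty,\min,\max\rangle$ or $\langle\mathbb Q^\infty_{\ge0},\min,+\rangle$, with numbers written in binary, or a finite semiring that is not a ring. Then $\mathbf{S4sb}_{K\forall}$ is EXPTIME-complete and the other four logics are PSPACE-complete.
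\end{corollary}
\begin{proof}
In the numerical cases, all ideals are strong, and a non-empty finite set generates the same ideal as its least number. A budget test therefore needs one pass through $\W$, keeping a minimum. For finite $K$, enumerate the products \eqref{eq:prod}, record their values, and close under the ideal operations. Both procedures use polynomial space, so Proposition~\ref{prop:transfer}(3) and Lemma~\ref{lem:base} apply.
\end{proof}

\begin{proposition}\label{prop:comm}
Let $K$ be a computable commutative semiring. The minimal logic is decidable iff `$c\in(G)$' is decidable for finite $G$. Each strong logic is decidable iff `$c\in[G]$' is decidable for finite $G$.
\end{proposition}
\begin{proof}
For non-empty $S$, the set $\Pi_S$ consists of the multiples of $\prod_{i\in S}a_i$. So every budget test is a membership problem with finitely many generators. Apply Proposition~\ref{prop:transfer} and Lemma~\ref{lem:theta}.
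\end{proof}

\subsection{Schemata over the natural numbers}

The calculus of \cite{MMPS} for $\mathbf{S4}_K$ derives each valid instance of a schema separately. One might hope for a calculus that derives exactly the schemata all of whose instances over $K$ are valid. This is impossible already for $\N=\langle\N,+,\cdot,0,1\rangle$.

\begin{theorem}[Non-axiomatisability]
The logic $\mathbf{S4}_\N$ is decidable, but the set of schemata all of whose instances over $\N$ belong to it is $\Pi^0_1$-complete. In particular, this set is not recursively axiomatisable.
\end{theorem}
\begin{proof}
Decidability follows from Proposition~\ref{prop:comm}, and it gives membership in $\Pi^0_1$. For hardness, put
\[ \lambda(r,q)=\theta\big(\{r+1,\,r+2\},\ q(r+1)+r\big). \]
For $r,q\in\N$, we claim that $\lambda(r,q)$ is valid iff $r\le q$. The ideal generated by $r+1$ and $r+2$ consists of the numbers $k(r+1)+j$ with $0\le j\le k$. If $r\le q$, take $k=q$ and $j=r$. Conversely, $k(r+1)+j=q(r+1)+r$ forces $j\equiv r\pmod{r+1}$. Hence $j\ge r$ and $k\le q$, so $r\le q$. The claim follows by Lemma~\ref{lem:theta}.

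For terms $f,g$, consider the schema $\lambda(f+1,g)\lor\lambda(g+1,f)$. Under an assignment with $f\ne g$, one disjunct is valid. Under an assignment with $f=g$, the two disjuncts are the same invalid formula. So all instances are valid iff $f=g$ has no solution in $\N$. This problem is $\Pi^0_1$-complete, since every recursively enumerable set is Diophantine \cite{Mat}.
\end{proof}

\subsection{An easy semiring with undecidable logics}

The undecidability results so far came from membership in finitely generated ideals. Without commutativity, the combination condition \eqref{eq:comb} is a further source, and Proposition~\ref{prop:comm} fails.

\begin{theorem}[Undecidability from combination]
There is a countable idempotent semiring $K$, with a unique code for each element, such that:
\begin{enumerate}
\item the set of codes, the operations, and the problems `$c\in(G)$' and `$c\in[G]$' for finite $G$ are all computable in polynomial time;
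\item for each of the five logics over $K$, it is $\Sigma^0_1$-complete to decide, given $a\in K$, whether $\F_ap\land\F_aq\to\F_a(p\land q)$ is valid.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be the semiring of Boolean $2\times2$ matrices, and let $e=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Then $e^2=0$ and $ee^{\mathsf T}e=e$. Adjoin a new unit to $M$: let $R'=\{0,1\}\times M$, with componentwise Boolean addition and
\[ (i,x)(j,y)=(ij,\ iy+jx+xy). \]
We write $x$ for $(0,x)$ and $1$ for $(1,0)$. The subsemiring $R=\{0,e,1,1+e\}$ has exactly four non-empty ideals:
\[ \{0\},\qquad\{0,e\},\qquad\{0,e,1+e\},\qquad R. \]
They are the intersections with $R$ of the ideals $\{0\}$, $M$, $R'\setminus\{1\}$ and $R'$ of $R'$. In both lists, all but the third are strong. Hence, for $c\in R$ and $G\subseteq R$, the questions `$c\in(G)$' and `$c\in[G]$' have the same answers in $R$ as in $R'$.

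Fix a deterministic machine whose halting set $H\subseteq\N$ is $\Sigma^0_1$-complete. Let $K$ be the subsemiring of $(R')^\N$ consisting of the sequences $x$ that are eventually $0$ or eventually $1$, and that satisfy $x_n\in R$ for all $n\notin H$. The code of $x$ lists its entries up to the start of the constant tail, and the value of the tail. For each $n$ with $x_n\notin R$, it also contains the halting computation on $n$.

Codes can be recognised in polynomial time. If an entry of a sum or product lies outside $R$, then so does that entry of one of the arguments. The required computation can then be copied, so the operations take polynomial time.

For membership, we may assume that $G$ is non-empty. Choose $N$ such that $c$ and all members of $G$ are constant from position $N$ on. The semiring $K$ is the direct product of its first $N$ coordinates and a tail factor, in which the given elements are $0$ or $1$. Membership in $(G)$ or $[G]$ can be checked factor by factor. By the first paragraph, each of the first $N$ checks can be done in $R'$, without knowing whether $n\in H$. This proves item 1.

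Let $a_n$ have $e$ at position $n$ and $0$ elsewhere. If $n\in H$, then $K$ contains the sequence $b_n$ with $e^{\mathsf T}$ at position $n$ and $0$ elsewhere. Since $(a_nb_n)a_n=a_n$, condition \eqref{eq:comb} makes the formula in item 2 valid in every seat, for $a=a_n$.

If $n\notin H$, then $I=\{0,a_n\}$ is a strong ideal in which all products are $0$. On the discrete space $X=\{x,y\}$, put
\[ \ann(\varnothing)=\{0\},\qquad\ann(\{x\})=\ann(\{y\})=I,\qquad\ann(X)=K. \]
This defines a strong uniform bounded seat. The formula fails when $p$ is true only at $x$ and $q$ only at $y$. So $H$ reduces to the problem in item 2, which is in $\Sigma^0_1$ by Proposition~\ref{prop:transfer}(1).
\end{proof}

\section{Related Work}\label{sec:rel}

Seats, the five logics and the complexity question are due to \cite{MMPS}. We know of no published complexity bounds for these logics. The closest decidability results concern numerical costs. Balbiani et al.\ \cite{BFHL} prove decidability for Stratified Evidence Logic, whose frames are viewed in \cite{MMPS} as particular uniform seats. Manoorkar and Poiger \cite{MP} prove decidability and give complexity bounds for dynamic logic with natural-number costs. Our division into problems with and without equations resembles Kozen's for Kleene algebra \cite{Kozen}.

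Proposition~\ref{prop:transfer} builds on Pratt's elimination of types \cite{Pratt} and Ladner's algorithm for $\mathbf{S4}$ \cite{Ladner}. Budget tests play a role similar to the one-step rules of Schr\"oder and Pattinson \cite{SP}, whose results concern axioms of rank one and so do not directly cover extensions of $\mathbf{S4}$.

Representing tiles by polynomials is classical; see Barnes \cite{Barnes}. Lemma~\ref{lem:tiling} combines this idea with carry pairs, so that short terms suffice and one reduction works with and without commutativity. For comparison, ideal membership in polynomial rings over $\mathbb Q$ is EXPSPACE-hard \cite{MM}. Over $\N$, the absence of cancellation gives our NEXPTIME bound.

The lower bound in Theorem~\ref{thm:2exp} is a reduction from \cite{CS}. Its upper bound uses Rackoff's induction on the dimension \cite{Rackoff}, which \cite{CS} applies to alternating systems. Alechina et al.\ \cite{ABDL} used the same systems to classify model checking for resource-bounded strategic logics. There the counters belong to a given model, whereas here they arise from equations between budgets.

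\section{Conclusion}\label{sec:con}

We have classified the complexity of the laws of the five seat-based logics, with and without commutativity and equations. Without equations, the most general semantics is the most expensive, and strength or idempotence removes the NEXPTIME lower bound. With equations, strength and commutativity together give decidability, and neither suffices alone.

The reductions for NEXPTIME and 2EXPTIME use unboundedly many resource variables, and we have not classified these problems for a fixed number of them. It would also be useful to know the complexity of the fragments that contain only the budgeted belief and knowledge operators of \cite{MMPS}.

\appendix
\section{Appendix: Remaining proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:least}}\label{app:least}

The map $\ann$ is monotone, and its values are ideals of the required kind. We have $\Pi_\varnothing\subseteq\ann(X)$ and $a_i\in\Pi_{\{i\}}\subseteq\ann(U_i)$.

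For \eqref{eq:comb}, note that the product of a member of $\Pi_S$ and a member of $\Pi_{S'}$ lies in $\Pi_{S\cup S'}$. For non-empty $S$ and $S'$, keep one occurrence of each $a_i$ and absorb the repeated ones into the coefficients. If one of the sets is empty, use that every $\Pi_S$ contains $0$ and is closed under multiplication on both sides.

In the minimal case, $\ann(U)$ consists of the non-empty finite sums of members of sets $\Pi_S$ with $S\subseteq P$ and $U_S\subseteq U$. Since $U_{S\cup S'}=U_S\cap U_{S'}$, distributivity gives \eqref{eq:comb}. In the strong case, $c\in\ann(U)$ iff some $c+d$ is $0$ or such a sum. Condition \eqref{eq:comb} follows because $cc'$ is a summand of $(c+d)(c'+d')$.

Finally, let $\ann'$ be any annotation with $a_i\in\ann'(U_i)$ for $i\in P$. Then $\Pi_\varnothing\subseteq\ann'(X)$, and \eqref{eq:comb} gives $\Pi_S\subseteq\ann'(U_S)$ for non-empty $S\subseteq P$. By monotonicity, $\ann(U)\subseteq\ann'(U)$ for every open $U$. \qed

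\subsection{The PSPACE bounds in Proposition~\ref{prop:transfer}}\label{app:pspace}

For a set $Z$ of types, let $\core(Z)$ be its greatest subset satisfying (Q1). We first show that membership in $\core(Z)$ can be decided in polynomial space with an oracle for $Z$.

Call a set $B$ of $\Box$-formulas of $\Sigma$ \emph{good} if, for every $\Box\f\in\Sigma\setminus B$, some $s\in Z$ omits $\f$ and either $B(s)=B$, or $B(s)$ is a good proper superset of $B$. This recursion has depth at most $|\Sigma|+1$, so it can be evaluated in polynomial space. The set $\{t\in Z\mid B(t)\text{ is good}\}$ satisfies (Q1). By downward induction on $B(t)$, it includes every subset of $Z$ that satisfies (Q1). Hence it equals $\core(Z)$.

\emph{The uniform logics.} All $t\in Z_\Theta$ have the same $P(t)$, so (Q2) holds for all of them or for none. If it fails relative to $\core(Z_\Theta)$, then by monotonicity it fails relative to every subset, and $T_\Theta=\varnothing$. Otherwise, $T_\Theta=\core(Z_\Theta)$. Membership in $\W_{\core(Z_\Theta)}(t,j)$ can be decided by running through all types. So (Q2) and \eqref{eq:wit} can be checked in polynomial space, for each $\Theta$ in turn.

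\emph{The logics $\mathbf{S4}_K$ and $\mathbf{S4sb}_K$.} Let $\Sigma_k$ consist of the formulas of $\Sigma$ in which the operators $\F_a$ are nested at most $k$ deep. This set is closed. Let $T_k$ be the set of $\Sigma_k$-types realised in some model of the logic. Conditions (Q3) and (Q4) are vacuous here. So by Lemma~\ref{lem:quasi} and monotonicity, $T_k$ is the greatest quasi-model over $\Sigma_k$. In particular, $T_0$ is the core of the set of all $\Sigma_0$-types.

Let $k>0$. If $\F_{a_i}\f_i\in\Sigma_k$, then $\Box\f_i\in\Sigma_{k-1}$. The restrictions to $\Sigma_{k-1}$ of the members of $T_k$ are exactly the members of $T_{k-1}$. So membership in $\W_{T_k}(t,j)$ can be decided in polynomial space with an oracle for $T_{k-1}$. The same then holds for the set $Z_k$ of all $\Sigma_k$-types that satisfy (Q2) relative to $T_k$.

Since $T_k$ is a quasi-model, $T_k\subseteq\core(Z_k)$. By monotonicity, $\core(Z_k)$ is then a quasi-model too, and so $T_k=\core(Z_k)$. Thus $T_k$ can be decided with an oracle for $T_{k-1}$, in space bounded by a polynomial in $n$ that does not depend on $k$. There are at most $n+1$ levels, so the whole recursion uses polynomial space. The input is valid iff it belongs to every type in $T_n$. \qed

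\subsection{Proof of Lemma~\ref{lem:rackoff}}\label{app:rackoff}

Let $n\geq2$ bound the size of the test plus the length of $E$. We have $J(\W)=[G]$ for $G=\{\prod_{i\in S}a_i\mid S\in\W\}$. By Lemma~\ref{lem:cl}, it suffices to decide whether a monomial of $c$ is in $\Cl(G)$. Only the $d\le n$ variables occurring in the test or in $E$ matter, and we identify monomials with vectors in $\N^d$.

A \emph{rule} is a pair $(w,\varnothing)$ with $w\in\supp g$ for some $g\in G$, or a pair $(w,\supp r)$ with $w\in\supp\ell$, where $\ell=r$ or $r=\ell$ is in $E$. There are at most $2^{n^{O(1)}}$ rules, and all their entries are at most $n$. Put $M_0=\varnothing$ and
\[ M_{k+1}=\{x\in\N^d\mid x\ge w\text{ and }x-w+R\subseteq M_k\text{ for some rule }(w,R)\}. \]
These sets are upward closed and increase with $k$, and their union is $\Cl(G)$.

For $I\subseteq\{1,\dots,d\}$, define $M^I_k\subseteq\N^I$ in the same way from the rules projected to the coordinates in $I$. Let $M^I=\bigcup_kM^I_k$. Put
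\[ L_0=1,\qquad L_i=L_{i-1}+(nL_{i-1})^i. \]
We show by induction on $|I|$ that $M^I=M^I_{L_{|I|}}$. For $I=\varnothing$ there is only one vector, and the claim is clear. Otherwise, let $j\in I$, and write $x'$ for $x$ with coordinate $j$ deleted. Induction on $k$ gives:
\begin{itemize}
\item if $x\in M^I_k$, then $x'\in M^{I\setminus\{j\}}_k$;
\item if $x'\in M^{I\setminus\{j\}}_k$ and $x_j\ge nk$, then $x\in M^I_k$.
\end{itemize}
The second statement holds because a rule requires, and subtracts, at most $n$ in coordinate $j$.

Let $L=L_{|I|-1}$. By these two facts and the induction hypothesis, every $x\in M^I$ with some coordinate at least $nL$ lies in $M^I_L$. So $M^I\setminus M^I_L$ has at most $(nL)^{|I|}$ elements. The sequence $M^I_k$ gains an element at every step until it becomes constant, which proves the claim.

Thus $\Cl(G)=M_{L_d}$, and the recurrence gives $L_d\le2^{2^{O(n\log n)}}$. The monomials of $c$ have entries at most $n$. To test them, compute
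\[ M_k\cap\{0,\dots,n(1+L_d-k)\}^d\qquad\text{for }k=0,\dots,L_d. \]
Each of these sets is determined by the previous one, since a rule increases a coordinate by at most $n$. The computation takes doubly exponential time. \qed

\end{document}
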